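# Tight Noise Bounds for Count-by-Count Release under Temporal Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Yoshikawa, Xiao and Xiong showed that privacy leakage accumulates when location counts are published repeatedly and users follow a Markov chain. They control it by increasing the noise on each count. We determine, up to absolute constants, how far this noise can be reduced. We keep their adversary and allow leakage $\alpha\le1$ with an additive slack $0\le\delta\le10^{-5}\alpha^3$, where $\delta=0$ is their definition. We consider mechanisms that add fresh noise to each count, and measure the largest expected absolute noise. For every chain and every horizon, the optimum is $\Theta(S/\alpha)$. Here $S$ is an explicit norm of differences of transition probabilities, which moves from $\ell_2$ to $\ell_1$ as $\delta$ decreases. The lower bound covers all noise distributions and all budget schedules, including those adapted to earlier outputs. Laplace noise of constant scale attains it. For the lazy walk on a two-dimensional torus with $n$ locations, $T\ge n$ releases and fixed $\alpha,\delta>0$, the optimum is $\Theta(\sqrt{\log n})$. The original analysis requires noise of order $T$, and every analysis that uses only a per-step privacy budget requires $\Omega(\sqrt n)$.

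## I. Introduction

Many services publish, at every time step, the number of users at each location. Adding Laplace noise to each count makes each release differentially private (DP) [3]. A user's locations are correlated over time, however, so many releases carry evidence about the same secret.

Cao et al. [1], [2] call the resulting loss *temporal privacy leakage*. They bound it by a recursion on backward and forward transition matrices, and lower the per-step budgets until the bound is at most $\alpha$. The following example shows how conservative this can be.

**Example 1.** A city is a square grid of $n$ locations with opposite sides identified. At each step a user stays put with probability $1/2$, and otherwise moves to a random neighbor. All $n$ counts are published for $T\ge n$ steps.

Two distant locations have no common successor. The recursion of [1] therefore adds up all $T$ budgets and asks for noise of order $T$. One could improve this by using the fact that the walk forgets its origin after about $n$ steps. One could also tolerate a small failure probability, in which case advanced composition [15] suggests noise $\sqrt n$.

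All these arguments ignore that the adversary does not know *which* counts contain the user. We will show that, for fixed privacy parameters with $\delta>0$, noise of order $\sqrt{\log n}$ is sufficient and necessary.

Existing analyses mostly take one of two routes. They treat the mechanism as an arbitrary DP mechanism [1], [2], [5]–[7], or they calibrate the noise to a transport distance between conditional data distributions [5], [8], [9]. Neither route goes below $\sqrt n$ in Example 1 (Section VI-C). This leaves three questions.

- Which property of the chain determines the noise? (Section III)
- How little noise is sufficient? (Section IV)
- Can another noise distribution or budget schedule do better? (Section V)

### A. Contributions

First, we define the *temporal sensitivity* $S_k$ of a chain, where $k=\lceil\ln(1/\delta)\rceil$. It depends only on multi-step transition probabilities and is computable in time polynomial in $n$ and $T$.

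Second, we prove that for $\alpha\le1$ and $k\ge2$, Laplace noise of scale $300S_k/\alpha$ keeps the leakage at most $\alpha$ except with probability $\delta$. The chain need not be reversible, ergodic or time-homogeneous. The horizon enters only through $S_k$.

Third, we prove a matching lower bound for $\alpha\le1$ and $\delta\le10^{-5}\alpha^3$. It applies to every mechanism that adds fresh noise to each count, and it holds for each individual chain.

Finally, we evaluate $S_k$ for random walks on tori, for lazy symmetric chains, and for the matrices in the experiments of [1]. For lazy symmetric chains, long horizons and fixed $\delta>0$, the noise is governed by effective resistance.

## II. Preliminaries

### A. Problem Setting

There are $n\ge2$ locations and $T$ time steps. The targeted user is at $l^t$ at time $t$. As in [1], the adversary knows all other users' data, together with backward and forward transition matrices $P^B_t$ and $P^F_t$. We allow these matrices to depend on $t$. Given $l^t=x$, the past and the future are independent Markov chains started at $x$ and driven by these matrices.

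A *cell* is a pair $(t,z)$ of a time and a location. We fix the other users' data and subtract their contribution, so the output at a cell is
$$r(t,z)=\mathbb 1\{l^t=z\}+\zeta(t,z),$$
where $\zeta(t,z)$ is the noise. We treat one targeted user. With several users, our bounds hold with the largest of their sensitivities.

**Definition 1 (Count-wise mechanism).** A mechanism is *count-wise with error $b$* if it processes the cells in a fixed chronological order and satisfies two conditions.

1. Given the data and the earlier outputs, the law of the next noise value depends only on the cell and the earlier outputs.
2. This law has mean absolute value at most $b$.

Independent $\mathrm{Lap}(b)$ noise has error $b$ and is $(2/b)$-DP at each time step. The budget allocation algorithms of [1], [2], applied to Laplace counts, are count-wise.

### B. Privacy Leakage

Let $\mathbb P_{t,x}$ be the law of the entire output given $l^t=x$.

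**Definition 2 ($(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$).** A mechanism satisfies $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$ if, for all data of the other users, all $t,x,y$ and all events $E$,
$$\mathbb P_{t,y}(E)\le e^\alpha\,\mathbb P_{t,x}(E)+\delta .$$

For $\delta=0$ this is the $\alpha$-$\mathrm{DP}_{\mathcal T}$ of [1]. For $\delta>0$ it is the usual approximate form of a Pufferfish guarantee [4], [10].

## III. Analyzing Temporal Correlations

### A. Temporal Sensitivity

For $k\in\{1,2,\dots,\infty\}$ and a real vector $a$, define
$$\mathcal G_k=\{g:\|g\|_\infty\le1,\ \|g\|_2^2\le k\},\qquad \|a\|=\max_{g\in\mathcal G_k}\langle g,a\rangle .$$
An unmarked norm always has this meaning. It is the $\ell_1$–$\ell_2$ interpolation norm that describes the tails of sums of random signs [11]. For $k=\infty$ it is the $\ell_1$ norm.

**Lemma 1.** *Let $k$ be finite.*

1. *$\|a\|$ is nondecreasing in each $|a_i|$.*
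2. *$\|a\|_2\le\|a\|\le\min\{\|a\|_1,\sqrt k\|a\|_2\}$. If $a\neq0$, then also $\|a\|\ge\min\{\sqrt k\|a\|_2,\ \|a\|_2^2/\|a\|_\infty\}$.*
3. *If $\|a\|\le1$, then $\sum_{|a_i|>1/k}|a_i|\le1$ and $\sum_{|a_i|\le1/k}a_i^2\le1/k$.*

*Proof.* Part 1 holds because $\mathcal G_k$ is invariant under sign changes. In part 2, the upper bounds are Hölder's inequality, and the lower bounds follow by taking $g$ proportional to $a$.

In part 3, fewer than $k$ entries exceed $1/k$ in absolute value, since otherwise the signs of $k$ of them would give $\|a\|>1$. Their sign vector thus lies in $\mathcal G_k$, which gives the first bound. If the remaining part $c$ is nonzero, parts 1 and 2 give $\min\{\sqrt k\|c\|_2,k\|c\|_2^2\}\le1$. ∎

Define a vector indexed by cells by
$$v_{s,x}(t,z)=\Pr(l^t=z\mid l^s=x)\ \text{ for }t\ge s,\qquad v_{s,x}(t,z)=0\ \text{ for }t<s.$$
For a row vector $w$ on locations, put $v_{s,w}=\sum_xw(x)v_{s,x}$.

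**Definition 3 (Temporal sensitivity).** The forward sensitivity is
$$S_k^F=\max_{s,x,y}\|v_{s,x}-v_{s,y}\| .$$
The backward sensitivity $S_k^B$ is defined in the same way with time reversed. The temporal sensitivity is $S_k=\max\{S^B_k,S^F_k\}$.

The two cells $(s,x)$ and $(s,y)$ show that $S_k\ge2$ for $k\ge2$.

**Theorem 1 (Optimal noise).** *Let*
$$0<\alpha\le1,\qquad 0\le\delta\le10^{-5}\alpha^3,\qquad k=\lceil\ln(1/\delta)\rceil, \tag{1}$$
*with $k=\infty$ if $\delta=0$. Let $b^*$ be the infimum of the errors of count-wise mechanisms satisfying $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$. For all $n\ge2$, all $T$ and all transition matrices,*
$$2^{-15}\,\frac{S_k}{\alpha}\ \le\ b^*\ \le\ 300\,\frac{S_k}{\alpha}.$$

The two halves are Theorems 2 and 3 below.

### B. Dividing the Timeline into Blocks

Both proofs cut time into blocks whose lengths are chosen by the norm. We describe the forward direction, since the backward direction is identical. Here $k=\infty$ is allowed.

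For a time interval $I$, let $\|a\|_I$ be the norm of $a$ restricted to cells with times in $I$. The *load* of $I$ is
$$L(I)=\max_{s\in I,\ x}\|v_{s,x}\|_I .$$
Appending one time step raises the load by at most $1$. So for any $L>0$, a greedy scan divides the timeline into consecutive blocks $I_0,I_1,\dots$ of load at most $L+1$, all but the last having load at least $L$. We call these the *blocks of level $L$*.

For $s\in I$, let $\Delta_I(s,x,y)$ be the total variation distance between the laws of $l^{\max I}$ given $l^s=x$ and given $l^s=y$. Call $I$ *$\theta$-mixing* if some $s\in I$ has $\Delta_I(s,x,y)\le\theta$ for all $x,y$. Passing through such an interval multiplies the total variation distance between any two distributions by at most $\theta$.

The next lemma uses the decomposition behind maximal couplings [14].

**Lemma 2 (Overlap).** *For $s\in I$, with the minimum taken entrywise,*
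$$\|\min(v_{s,x},v_{s,y})\|_I\le\big(1-\Delta_I(s,x,y)\big)L(I).$$

*Proof.* Let $\mu_t$ be the row of the minimum at time $t\ge s$. Then $\mu_tP^F_t\le\mu_{t+1}$ entrywise. Hence the vectors $\sigma_s=\mu_s$ and $\sigma_t=\mu_t-\mu_{t-1}P^F_{t-1}$, for $s<t\le\max I$, are nonnegative. Their masses add up to the mass of $\mu_{\max I}$, which is $1-\Delta_I(s,x,y)$. On $I$ the minimum equals $\sum_tv_{t,\sigma_t}$, so the triangle inequality gives the claim. ∎

**Lemma 3 (Decay).** *Suppose that all blocks but the last are $\theta$-mixing, and that $\|v_{s,x}-v_{s,y}\|_I\le D$ for all blocks $I$, all $s\in I$ and all $x,y$. Let $s\in I_j$, and let $\mu,\nu$ be probability vectors. Then $v_{s,\mu}-v_{s,\nu}$ has norm at most $D$ on $I_j$, and at most $\theta^{h-1}D$ on $I_{j+h}$ for $h\ge1$.*

*Proof.* The first claim follows by convexity. By the start of $I_{j+h}$, the two distributions have passed through $h-1$ mixing blocks. Their difference is then $c(\mu'-\nu')$ for probability vectors $\mu',\nu'$ and some $0\le c\le\theta^{h-1}$. Apply the first claim there. ∎

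### C. Discussion

We make three remarks on the scope of Theorem 1.

First, the gain in Example 1 needs $\delta>0$. At $\delta=0$ the optimum for that example has order $n/\alpha$ (Theorem 4).

Second, the upper bound uses the randomness of the user's movement. It protects against the Markov adversary of [1], and makes no claim about an adversary with further knowledge of the user's route. The ordinary per-step DP guarantee holds in either case.

Third, the lower bound concerns the noise on the released counts. It does not cover general correlated noise, or accuracy measured after smoothing the outputs. We have not optimized either constant.

## IV. Bounding the Leakage of Laplace Noise

**Theorem 2.** *Let $0<\alpha\le1$ and $2\le k\le\infty$. Add independent $\mathrm{Lap}(b)$ noise with $b\ge300S_k/\alpha$ to every count. Then for all $t,x,y$,*
$$\mathbb P_{t,y}\left(\left|\ln\frac{d\mathbb P_{t,x}}{d\mathbb P_{t,y}}\right|>\alpha\right)\le e^{-k}.$$
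*In particular, the mechanism satisfies $(\alpha,e^{-k})$-$\mathrm{DP}_{\mathcal T}$.*

We cannot prove this by comparing each law with pure noise. Over a long horizon, the sum of all outputs reveals that some user is present. We instead follow the difference between the adversary's two inferences. It obeys a linear equation with random feedback, which the next lemma controls.

**Lemma 4.** *Let $k$ be finite. Let $\eta_1,\dots,\eta_M$ be martingale differences with $|\eta_i|\le\lambda$. Let the scalars $a_i$ and the vectors $h_i$ be predictable, with $\|h_i\|\le H$. Write $a=(a_1,\dots,a_M)$, and let $A>0$.*

1. *With probability at least $1-e^{-4k}$, either $\|a\|>A$ or*
$$\max_m\Big\|\sum_{i\le m}a_i\eta_ih_i\Big\|\le5\lambda AH .$$
2. *Suppose that $h_i\in\mathbb R^M$ vanishes in coordinates $1,\dots,i$, that $10\lambda H\le1$, and that always*
$$a=f+\sum_ia_i\eta_ih_i\quad\text{with }\|f\|\le A .$$
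*Then $\|a\|\le2A$ with probability at least $1-e^{-4k}$.*

*Proof.* See Appendix A. ∎

### A. The Adversary's Inference

Put $\epsilon=1/b$, $\lambda=e^\epsilon-1$ and $S=S_k$. Since $S\ge2$, we have $\epsilon\le1/600$, and so
$$\lambda S\le\alpha/299. \tag{2}$$

Consider first the outputs from the time of the secret onward, and rename that time $1$. List their cells chronologically as $(t_i,z_i)$, $1\le i\le M$, with outputs $r_i$. Let $\mathbb Q$ be the law of pure Laplace noise, and put
$$W_i=\exp\big(\epsilon(|r_i|-|r_i-1|)\big)\in[e^{-\epsilon},e^\epsilon].$$
This is the likelihood ratio for the user's presence in cell $i$, so $\mathbb E_{\mathbb Q}W_i=1$.

Let $\mathbf 1_x$ denote a unit row vector. Let $Q_i=P^F_{t_i}$ if $i$ is the last cell of a time step other than the final one, and let $Q_i$ be the identity otherwise. Define
$$p^x_1=\mathbf 1_x,\qquad p^x_{i+1}=\big(p^x_i+p^x_i(z_i)(W_i-1)\mathbf 1_{z_i}\big)Q_i .$$
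The sum $Z^x_i$ of the entries of $p^x_i$ is the density of $(r_1,\dots,r_{i-1})$ given $l^1=x$, relative to $\mathbb Q$. Define $p^y_i$ and $Z^y_i$ likewise, and set
$$\Lambda_i=\frac{Z^x_i}{Z^y_i},\qquad Y_i=\frac1{Z_i^y},\qquad \nu_i=Y_ip^y_i,\qquad u_i=p^x_i-\Lambda_ip^y_i .$$
These quantities depend only on $r_1,\dots,r_{i-1}$, and $\nu_i$ is a probability vector. The forward privacy loss is $\ln\Lambda_{M+1}$.

We now work under the law given $l^1=y$. Given the earlier outputs, $r_i$ has density $\rho_i=1+\nu_i(z_i)(W_i-1)$ relative to pure noise. Hence the variables
$$\eta_i=(W_i-1)/\rho_i$$
are martingale differences. Since $\rho_i$ lies between $1$ and $W_i$, we have $|\eta_i|\le\lambda$.

**Lemma 5.** *For both $w=\nu$ and $w=u$,*
$$w_{i+1}=\big(w_i+w_i(z_i)\,\eta_i\,(\mathbf 1_{z_i}-\nu_i)\big)Q_i. \tag{3}$$
*Moreover,*
$$Y_{i+1}=Y_i\big(1-\nu_i(z_i)\eta_i\big),\qquad \Lambda_{i+1}=\Lambda_i+Y_i\,u_i(z_i)\,\eta_i . \tag{4}$$

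*Proof.* Drop the index $i$ and put $\xi=W-1$. A superscript $+$ marks the updated value before multiplication by $Q$, which preserves sums of entries.

We have $Z^{y+}=\rho Z^y$ and $1/\rho=1-\nu(z)\eta$. This gives the formula for $Y$, and also
$$\nu^+=\frac{\nu+\nu(z)\xi\mathbf 1_z}{\rho}=\nu+\nu(z)\eta(\mathbf 1_z-\nu).$$
In particular, $\mathbf 1_z-\nu^+=(\mathbf 1_z-\nu)/\rho$.

By linearity, $p^{x+}=\Lambda p^{y+}+u+u(z)\xi\mathbf 1_z$. The entries of $u$ sum to zero. Summing entries therefore gives $\Lambda^+-\Lambda=u(z)\xi/Z^{y+}=Yu(z)\eta$. Finally,
$$u^+=p^{x+}-\Lambda^+p^{y+}=u+u(z)\xi(\mathbf 1_z-\nu^+)=u+u(z)\eta(\mathbf 1_z-\nu).\qquad∎$$

Let $h_i$ be the vector $v_{t_i,z_i}-v_{t_i,\nu_i}$ with coordinates $1,\dots,i$ set to zero. It is predictable, and $\|h_i\|\le S$. If $i_0$ is the first cell of time $s$, iterating (3) gives, for $i\ge i_0$,
$$w_i(z_i)=v_{s,w_{i_0}}(t_i,z_i)+\sum_{i'\ge i_0}w_{i'}(z_{i'})\,\eta_{i'}\,h_{i'}(t_i,z_i). \tag{5}$$
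This is the equation in Lemma 4(2).

### B. Proof of Theorem 2

Assume first that $k$ is finite. Take the blocks of level $8S$. Their loads are at most $9S$.

**Step 1: the blocks mix.** Let $I$ be a block other than the last, and let $(s,x^*)$ attain $L(I)\ge8S$. For any $x',y'$,
$$v_{s,x'}\le|v_{s,x'}-v_{s,y'}|+\min(v_{s,x'},v_{s,y'}).$$
Comparing $v_{s,x'}$ with $v_{s,x^*}$ and applying Lemma 2 gives
$$L(I)-S\le\|v_{s,x'}\|_I\le S+\big(1-\Delta_I(s,x',y')\big)L(I).$$
Thus $\Delta_I(s,x',y')\le2S/L(I)\le1/4$, so $I$ is $\tfrac14$-mixing.

**Step 2: $u$ decays.** Give each cell $i$ in block $I_j$ the weight $\omega_i=2^j$, and write $\omega a$ for the entrywise product. For $s\in I_j$ and probability vectors $\mu,\mu'$, Lemma 3 gives
$$\|\omega(v_{s,\mu}-v_{s,\mu'})\|\le2^jS\Big(1+\sum_{h\ge1}2^h4^{1-h}\Big)=5\cdot2^jS .$$
Put $a_i=\omega_iu_i(z_i)$. By (5),
$$a=\omega(v_{1,x}-v_{1,y})+\sum_ia_i\eta_i\,\frac{\omega h_i}{\omega_i}.$$
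By (2), Lemma 4(2) applies with $A=H=5S$. So, except with probability $e^{-4k}$,
$$\big\|(\omega_iu_i(z_i))_i\big\|\le10S. \tag{6}$$

**Step 3: $Y$ grows slowly.** Fix a block and restrict (5), with $w=\nu$, to its cells. The first term has norm at most $9S$, by the bound on the load. Lemma 4(2) with $H=S$ shows that $(\nu_i(z_i))_i$ has norm at most $18S$ on the block, except with probability $e^{-4k}$.

Now apply Lemma 4(1) in dimension one, with all vectors equal to $1$. Except with total probability $2e^{-4k}$, every partial sum of $\nu_i(z_i)\eta_i$ from the start of the block has absolute value at most $90\lambda S<\ln2$. By (4) and $\ln(1-c)\le-c$, the process $Y$ then at most doubles during the block.

Apply this to the blocks $I_j$ with $j<6k$. For the later blocks, note that $Y$ is a nonnegative martingale with $Y_1=1$. By the maximal inequality, it never exceeds $2^{6k}$, except with probability $2^{-6k}\le e^{-4k}$. Altogether, except with probability $(12k+1)e^{-4k}$,
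$$Y_i\le2\omega_i\quad\text{for all cells } i. \tag{7}$$

**Step 4: the forward loss.** When (6) and (7) hold, $\|(Y_iu_i(z_i))_i\|\le20S$. Apply Lemma 4(1) in dimension one to the formula for $\Lambda$ in (4). Except with total probability $(12k+3)e^{-4k}$,
$$|\Lambda_{M+1}-1|\le100\lambda S\le0.335\,\alpha .$$
Since $\alpha\le1$, this gives $|\ln\Lambda_{M+1}|\le0.41\alpha$.

**Step 5: both directions.** The same argument applies to the backward chain and the outputs at times $t,t-1,\dots,1$. Past and future are independent given $l^t=x$. Hence $d\mathbb P_{t,x}/d\mathbb Q$ is the product of the backward and forward densities, divided by the factor $W$ of the cell $(t,x)$, which occurs in both. This is the decomposition into backward and forward leakage from [1].

The absolute privacy loss is therefore at most $0.82\alpha+2\epsilon\le\alpha$, except with probability $(24k+6)e^{-4k}$. For $k\ge2$ this probability is at most $e^{-k}$.

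For $k=\infty$, use $S_{k'}\le S_\infty$ for every finite $k'$ and let $k'\to\infty$. ∎

## V. Bounding the Noise from Below

**Theorem 3.** *Under (1), every count-wise mechanism with error $b$ that satisfies $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$ has $b\ge S_k/(30720\,\alpha)$.*

We bound $S_k^F$, and the same proof bounds $S_k^B$. The adversary multiplies together many weak tests, one for each cell. The mean of such a product is normally a nonlinear function of the weights. A Feynman–Kac substitution lets us choose the weights so that the mean is exactly affine in $v_{s,x}$.

### A. Turning Privacy into Linear Inequalities

**Lemma 6.** *Under the hypotheses of Theorem 3, $b\ge1/8$. Put $\gamma=1/(1280b)$. Let $I$ be an interval with $\gamma L(I)\le39/40$, and let $g\in\mathcal G_k$ be nonnegative and vanish outside $I$. Then for all $s\in I$ and all $x,y$,*
$$1-\gamma\langle g,v_{s,y}\rangle\le e^\alpha\big(1-\gamma\langle g,v_{s,x}\rangle\big)+\alpha/50. \tag{8}$$

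*Proof.* By Markov's inequality, the event $r(1,x)>1/2$ has probability at least $1-2b$ when $l^1=x$, and at most $2b$ otherwise. So $1-2b\le2eb+\delta$, which gives $b\ge1/8$.

**A test for one cell.** Put $\beta=1/(16b)$. Any $\zeta$ with $\mathbb E|\zeta|\le b$ lies in $(-2b,2b)$ with probability at least $1/2$. Cover this range by $\lceil4b\rceil\le8b$ intervals of the form $(c-1,c]$. At least one has probability $p\ge\beta$; take the first such interval. The function
$$\phi(r)=\frac\beta p\big(\mathbb 1\{r>c\}-\Pr(\zeta>c)\big)$$
satisfies $|\phi|\le1$, $\mathbb E\phi(\zeta)=0$ and $\mathbb E\phi(\zeta+1)=\beta$. Let $\phi_i$ be this function for the noise law at cell $i$. It is determined by the earlier outputs.

**A product of tests.** For deterministic weights $f_i\in[0,1]$, put
$$\Phi=\prod_i\big(1-f_i\phi_i(r_i)\big)\ge0 .$$
Fix the entire trajectory $l$ and condition successively in the order of release. This gives
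$$\mathbb E[\Phi\mid l]=\prod_t\big(1-\beta f(t,l^t)\big),\qquad \mathbb E[\Phi^2\mid l]\le\prod_i(1+f_i^2)\le e^{\|f\|_2^2}. \tag{9}$$
Because $l$ is fixed, (9) serves equally for the backward direction.

**Choosing the weights.** For $t\in I$ with $t\ge s$, define
$$U(t,z)=1-\gamma\langle g,v_{t,z}\rangle,\qquad U^+(t,z)=U(t,z)+\gamma g(t,z),\qquad f(t,z)=\frac{\gamma\,g(t,z)}{\beta\,U^+(t,z)} .$$
Set $f=0$ at all other times. We have $U^+\ge U\ge1/40$ and $\gamma=\beta/80$. Hence $0\le f\le g/2$ and $\|f\|_2^2\le k/4$.

By construction, $U=(1-\beta f)U^+$. At $t=\max I$ we have $U^+=1$. At earlier times,
$$U^+(t,z)=\sum_{z'}P^F_t(z,z')\,U(t+1,z').$$
Backward induction and (9) now show that the mean of $\Phi$ under $\mathbb P_{s,z}$ is exactly $U(s,z)$, for every $z$.

**Applying privacy.** The positive part of the measure $\mathbb P_{s,y}-e^\alpha\mathbb P_{s,x}$ has mass at most $\delta$ and is dominated by $\mathbb P_{s,y}$. If $\delta=0$, (8) follows at once. Otherwise, Cauchy–Schwarz, (9) and (1) give
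$$U(s,y)-e^\alpha U(s,x)\le\sqrt{\delta e^{k/4}}\le e^{1/8}\delta^{3/8}\le\alpha/50 .\qquad∎$$

### B. Proof of Theorem 3

Take the blocks of level $0.95/\gamma$. Since $\gamma\le1/160$, every block $I$ has $\gamma L(I)\le0.95+\gamma\le39/40$. So (8) holds on every block.

**Step 1: differences are small within a block.** By (8), every nonnegative $g\in\mathcal G_k$ supported on $I$ satisfies
$$\gamma\langle g,v_{s,x}-v_{s,y}\rangle\le e^\alpha-1+\alpha/50\le2\alpha .$$
Thus the positive part of $v_{s,x}-v_{s,y}$ has norm at most $2\alpha/\gamma$ on $I$. Exchanging $x$ and $y$ bounds the negative part. Hence
$$\|v_{s,x}-v_{s,y}\|_I\le4\alpha/\gamma\qquad(s\in I). \tag{10}$$

**Step 2: privacy forces the blocks to mix.** Let $I$ be a block other than the last. Choose $s\in I$, a location $x^*$, and a nonnegative $g\in\mathcal G_k$ supported on $I$, such that $\langle g,v_{s,x^*}\rangle=L(I)\ge0.95/\gamma$. By (8), every $x$ satisfies
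$$1-\gamma\langle g,v_{s,x}\rangle\le0.05e+0.02\le0.16 .$$

Fix $x,y$. Let $g'$ equal $g$ on the cells where $v_{s,x}>v_{s,y}$, and zero elsewhere. Put
$$o_1=\gamma\langle g',v_{s,y}\rangle,\qquad o_2=\gamma\langle g-g',v_{s,x}\rangle .$$
Applying (8) to $g'$ gives $1-o_1\le e(0.16+o_2)+0.02$. Therefore
$$o_1+o_2\ge(0.98-0.16e)/e>1/5 .$$
On the other hand, Lemma 2 and $\gamma L(I)\le1$ give
$$o_1+o_2=\gamma\langle g,\min(v_{s,x},v_{s,y})\rangle\le1-\Delta_I(s,x,y).$$
So $I$ is $\tfrac45$-mixing.

**Step 3: summing over blocks.** By Lemma 3 and (10),
$$S_k^F\le\frac{4\alpha}\gamma\Big(1+\sum_{h\ge1}(4/5)^{h-1}\Big)=\frac{24\alpha}\gamma=30720\,\alpha b .\qquad∎$$

Theorems 2 and 3 together prove Theorem 1.

## VI. Calculating Temporal Sensitivity

### A. Computation

If $a$ has at most $k$ nonzero entries, then $\|a\|=\|a\|_1$. Otherwise, sort the entries and find $\vartheta>0$ with $\sum_i\min\{1,a_i^2/\vartheta^2\}=k$. The vector
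$$g_i=\operatorname{sign}(a_i)\min\{1,|a_i|/\vartheta\}$$
maximizes $\langle g,a\rangle-\frac\vartheta2\|g\|_2^2$ over $\|g\|_\infty\le1$ and has $\|g\|_2^2=k$. It therefore attains $\|a\|$.

For time-homogeneous matrices, the maximum defining $S_k^F$ is attained at $s=1$, and that defining $S_k^B$ at $s=T$. Computing the matrix powers and treating each pair of locations takes $O(n^3T\log(nT))$ operations. Time-dependent matrices cost a further factor $T$.

### B. Impact of the Mobility Model

In this subsection $P^B_t=P^F_t=P$ for all $t$.

**Smoothed permutations.** The experiments of [1] use matrices $P=\rho\Pi+(1-\rho)J/n$, where $\Pi$ is a permutation matrix and $J$ is the all-ones matrix. Put $\tau=\sum_{0\le t<T}\rho^t$. For $x\ne y$, the nonzero entries of $v_{1,x}-v_{1,y}$ are $\pm\rho^t$ for $0\le t<T$. The $\ell_1$ norm is $2\tau$, and the squared $\ell_2$ norm lies in $[\tau,2\tau]$. Lemma 1 gives
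$$S_k=\Theta\big(\min\{\tau,\sqrt{k\tau}\}\big).$$
Here the user moves deterministically until a reset, and the answer has the form given by advanced composition. Larger gains arise when the user's position spreads out gradually.

**Symmetric chains.** Let $R$ be the largest effective resistance between two locations in the network with conductances $P(x,y)$.

**Corollary 1.** *Let $P$ be symmetric and irreducible, with $P(x,x)\ge1/2$ for all $x$. Under (1) with $\delta>0$, we have $b^*\le300\sqrt{kR}/\alpha$ for every $T$. For all sufficiently large $T$, we also have $b^*=\Omega(\min\{\sqrt{kR},R\}/\alpha)$.*

*Proof.* Expand $\mathbf 1_x-\mathbf 1_y$ in an orthonormal eigenbasis of the zero-sum vectors, with coefficients $c_j$ and eigenvalues $\lambda_j\in[0,1)$. The resistance between $x$ and $y$ is $\sum_jc_j^2/(1-\lambda_j)$. As $T\to\infty$, the quantity $\|v_{1,x}-v_{1,y}\|_2^2$ increases to $\sum_jc_j^2/(1-\lambda_j^2)$. This limit lies between half the resistance and the resistance. All entries of $v_{1,x}-v_{1,y}$ lie in $[-1,1]$, so Lemma 1(2) and Theorem 1 give both claims. ∎

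**Grids.** On tori we can determine the dependence on $\delta$ over a wider range.

**Theorem 4.** *Let $P$ be the lazy simple random walk on $(\mathbb Z/m\mathbb Z)^d$, with $m\ge6$, $n=m^d$ and $T\ge m^2$. Then $S_\infty=\Theta(m^2)$, and for $2\le k\le n$,*
$$S_k=\begin{cases}\Theta(\sqrt{kn})&d=1,\\ \Theta(\sqrt{k\log n})&d=2,\\ \Theta\big(k^{2/(d+2)}\big)&d\ge3.\end{cases}$$
*The constants depend only on $d$.*

*Proof.* See Appendix B. ∎

In Example 1, under (1) and for $\delta\ge e^{-n}$, we obtain
$$b^*=\Theta\left(\frac{\sqrt{\log n\,\log(1/\delta)}}{\alpha}\right).$$
In three or more dimensions, the order of the optimal noise in this range depends on neither $n$ nor $T$.

### C. Comparison with Earlier Methods

**Theorem 5.** *Take $d=2$ in Theorem 4, and assume (1).*

1. *For every $\epsilon\ge114/\sqrt n$, some sequence of independent $\epsilon$-DP releases violates $(\alpha,\delta)$-$\mathrm{DP}_{\mathcal T}$.*
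2. *There are $x,y$ such that, under every coupling of the trajectories given $l^1=x$ and $l^1=y$, the true counts differ in at least $n/80$ cells with probability at least $0.8$.*

*Proof.* Let $x=(0,0)$, $y=(\lfloor m/2\rfloor,0)$ and $\tau=\lceil n/160\rceil$. Let $V$ be the set of locations whose first coordinate has cyclic distance less than $m/4$ from $0$.

The displacement in the first coordinate has variance $1/4$ per step. By Kolmogorov's inequality, it stays below $m/8$ in absolute value for $\tau-1$ steps with probability at least $0.9$. In that event, a walk from $x$ stays inside $V$ and a walk from $y$ stays outside $V$. A union bound proves part 2.

For part 1, release only the number of users in $V$, with $\mathrm{Lap}(1/\epsilon)$ noise. By Chebyshev's inequality, the average of the first $\tau$ noise values has absolute value at least $1/2$ with probability at most $8/(\epsilon^2\tau)\le0.1$. After subtracting the other users, the average output thus exceeds $1/2$ with probability at least $0.8$ given $x$, and at most $0.2$ given $y$. But $0.8>0.2e+\delta$. ∎

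By part 1, an analysis that knows only that the Laplace counts are $(2/b)$-DP at each step cannot certify any $b\le\sqrt n/57$. By part 2, the Wasserstein distances between the two conditional count arrays are $\Omega(\sqrt n)$ for $\ell_2$ cost and $\Omega(n)$ for $\ell_1$ cost.

**Table I. Noise per count in Example 1, for fixed $\alpha$ and $\delta$ satisfying (1).**

| Method | Slack | Noise |
|---|---|---|
| Recursion of [1], [2] | $\delta=0$ | $\Theta(T)$ |
| Best count-wise mechanism | $\delta=0$ | $\Theta(n)$ |
| Any analysis using only the per-step budget | $\delta>0$ | $\Omega(\sqrt n)$ |
| Noise proportional to an $\ell_1$ or $\ell_2$ transport distance | $\delta>0$ | $\Omega(\sqrt n)$ |
| Best count-wise mechanism | $\delta>0$ | $\Theta(\sqrt{\log n})$ |

## VII. Related Work

The adversary, the division into backward and forward leakage, and the calibration problem are due to Cao et al. [1]. Their journal version [2] computes the same recursion faster. The guarantee belongs to the Pufferfish framework of Kifer and Machanavajjhala [4].

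Song, Wang and Chaudhuri [5] introduced the Wasserstein and Markov Quilt mechanisms, and related the noise of the latter to mixing. Ghosh and Kleinberg [6] and Bai et al. [7] derive guarantees for correlated data from DP parameters. Pierquin et al. [8] extend transport-based calibration to general additive noise under Rényi Pufferfish privacy. Deng and Vidyashankar [9] develop it for total variation privacy of Markov processes. Theorem 5 separates our bound from budget-based and transport-based calibration. Chakrabarti et al. [22] study optimal noise for a binary chain in the local model.

The idea that uncertainty about where a contribution is placed improves privacy also underlies amplification by random allocation [16]. There the mechanism chooses the placement. Here it comes from a chain that depends on the secret.

Detecting a random path in noise has been studied by Arias-Castro et al. [17] and by Agaskar and Lu [18]. The likelihood ratio is the partition function of a directed polymer; see also Kim and Lamacraft [19]. The role of the collision sum $\sum_t\|P^t(x,\cdot)\|_2^2$ is classical in polymer theory. The square-root-logarithmic scale in two dimensions is known there too; see Caravenna, Sun and Zygouras [20]. Cosco, Seroussi and Zeitouni [21] give conditions for weak and strong disorder on general graphs. This literature suggested the scale in Example 1. Our problem requires the ratio of two partition functions under the law with the path present, over horizons on which neither stays near one. To our knowledge, no matching bounds valid for every chain and down to $\delta=0$ were previously known for it.

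Montgomery-Smith [11] used the interpolation norm for sums of random signs, and Hitczenko [12] treated scalar martingale transforms. Our proof of Lemma 4 combines the splitting used in that literature with the method of Rakhlin and Sridharan [13], who derive martingale inequalities from regret bounds.

## VIII. Conclusions

For count-wise mechanisms and parameters satisfying (1), the optimal noise under any Markov correlation is $\Theta(S_k/\alpha)$. The calibration of [1] can be improved to this level by changing only the Laplace scale. No noise distribution or budget schedule in this class improves on it by more than a constant factor. We leave open the sharp constants, which matter in practice, and the range $\alpha>1$.

## References

[1] Y. Cao, M. Yoshikawa, Y. Xiao, L. Xiong. Quantifying differential privacy under temporal correlations. ICDE, 2017. arXiv:1610.07543.

[2] Y. Cao, M. Yoshikawa, Y. Xiao, L. Xiong. Quantifying differential privacy in continuous data release under temporal correlations. IEEE TKDE, 2019. arXiv:1711.11436.

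[3] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[4] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. ACM TODS, 2014.

[5] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD, 2017.

[6] A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. ITCS, 2017.

[7] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718.

[8] C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration. arXiv:2312.13985.

[9] F. Deng, A. N. Vidyashankar. Orbit privacy for Markov processes: Curvature, mixing, and adaptive release calibration. arXiv:2612.17871.

[10] W. Zhang, O. Ohrimenko, R. Cummings. Attribute privacy: Framework and mechanisms. arXiv:2009.04013.

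[11] S. J. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.

[12] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. Israel J. Math., 1993.

[13] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

[14] D. Griffeath. A maximal coupling for Markov chains. Z. Wahrsch. Verw. Gebiete, 1975.

[15] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[16] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.

[17] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist., 2008.

[18] A. Agaskar, Y. M. Lu. Optimal detection of random walks on graphs: Performance analysis via statistical physics. arXiv:1504.06924.

[19] S. W. P. Kim, A. Lamacraft. The planted directed polymer: Inferring a random walk from noisy images. arXiv:2404.07263.

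[20] F. Caravenna, R. Sun, N. Zygouras. Universality in marginally relevant disordered systems. Ann. Appl. Probab., 2017.

[21] C. Cosco, I. Seroussi, O. Zeitouni. Directed polymers on infinite graphs. arXiv:2010.09503.

[22] D. Chakrabarti et al. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402.

## Appendix A. Proof of Lemma 4

For a vector $a$, let $a_{\le i}$ denote $a$ with all coordinates after $i$ set to zero.

**Part 1.** By scaling, assume $\lambda=A=H=1$. Replace $a_i$ by $a_i\mathbb 1\{\|a_{\le i}\|\le1\}$. The new sequence is predictable and always has norm at most $1$. It agrees with the old one when $\|a\|\le1$. We may therefore assume that $\|a\|\le1$ always.

By Lemma 1(3), the terms with $|a_i|>1/k$ contribute at most $1$ to the norm of any partial sum. For the other terms, put
$$c_i=a_i\mathbb 1\{|a_i|\le1/k\},\qquad d_i=c_i\eta_ih_i .$$
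By Lemma 1, $\sum_i\|d_i\|_2^2\le\sum_ic_i^2\le1/k$.

Let $g_1=0$, and let $g_{i+1}$ be the Euclidean projection of $g_i+kd_i$ onto the convex set $\mathcal G_k$. The vectors $g_i$ are predictable. For every $g\in\mathcal G_k$,
$$\|g_{i+1}-g\|_2^2\le\|g_i-g\|_2^2+2k\langle g_i-g,d_i\rangle+k^2\|d_i\|_2^2 .$$
Sum over $i\le m$, use $\|g\|_2^2\le k$, and maximize over $g$. This yields
$$\Big\|\sum_{i\le m}d_i\Big\|\le1+N_m,\qquad N_m=\sum_{i\le m}c_i\langle g_i,h_i\rangle\eta_i .$$

Since $|\langle g_i,h_i\rangle|\le1$, the process $N$ is a martingale whose increments are bounded by the predictable quantities $|c_i|$. By Hoeffding's lemma,
$$\exp\Big(3kN_m-\tfrac92k^2\sum_{i\le m}c_i^2\Big)$$
is a nonnegative supermartingale starting at $1$. It is at least $e^{9k/2}$ whenever $N_m\ge3$. The maximal inequality gives $\Pr(\max_mN_m\ge3)\le e^{-9k/2}$. Outside this event, every partial sum has norm at most $1+1+3=5$.

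**Part 2.** Put $a_i'=a_i\mathbb 1\{\|a_{\le i}\|\le2A\}$. This sequence is predictable, and $\|a'\|\le2A$. By part 1, except with probability $e^{-4k}$,
$$\Big\|\sum_ia_i'\eta_ih_i\Big\|\le10\lambda AH\le A. \tag{11}$$

Suppose that (11) holds and $\|a\|>2A$. Let $m$ be the first index with $\|a_{\le m}\|>2A$. Then $a'_i=a_i$ for $i<m$, and the vectors $h_i$ with $i\ge m$ vanish in the first $m$ coordinates. Hence
$$a_{\le m}=\Big(f+\sum_ia_i'\eta_ih_i\Big)_{\le m}.$$
The right side has norm at most $2A$, a contradiction. ∎

## Appendix B. Proof of Theorem 4

All constants below depend only on $d$. The characters of the torus are eigenvectors of $P$, with eigenvalues
$$\lambda_j=1-\frac1d\sum_{i=1}^d\sin^2\frac{\pi j_i}m\in[0,1],\qquad j\in\mathbb Z^d\cap(-m/2,m/2]^d .$$
Put $q(t)=\frac1n\sum_{j\ne0}\lambda_j^t$, which is nonincreasing in $t$. Fourier expansion gives
$$|P^t(x,z)-1/n|\le q(t),\qquad \sum_z\big(P^t(x,z)-1/n\big)^2=q(2t).$$
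Thus $\|(\mathbf 1_x-\mathbf 1_y)P^t\|_2^2\le4q(2t)$. Its average over all ordered pairs $(x,y)$ is $2q(2t)$.

**Estimating $q$.** We have
$$q(t)\le C(t+1)^{-d/2}e^{-ct/m^2}\quad(t\ge0),\qquad q(t)\ge c(t+1)^{-d/2}\quad(t\le2m^2). \tag{12}$$
For the upper bound, use $q(0)\le1$, the inequality $\lambda_j\le\exp(-4\|j\|_2^2/(dm^2))$, and the Gaussian sum estimate
$$\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-u\|j\|_2^2}\le Cu^{-d/2}e^{-u/2}\qquad(u>0).$$
For the lower bound, keep the nonzero $j$ with $\|j\|_\infty\le\max\{1,m/(4\sqrt{t+1})\}$. There are at least $cn(t+1)^{-d/2}$ of them. Each has $\lambda_j\ge1/2$ and $t(1-\lambda_j)\le2\pi^2$, so $\lambda_j^t\ge e^{-4\pi^2}$.

**Finite $k$.** Bound the lags below $t_0$ in $\ell_1$ and the others in $\ell_2$. By Lemma 1,
$$S_k\le2t_0+2\Big(k\sum_{t\ge t_0}q(2t)\Big)^{1/2}. \tag{13}$$

Conversely, let $K\subseteq[0,m^2)$ be a nonempty interval of integer lags, and put $\Sigma=\sum_{t\in K}q(2t)$. For some pair $x,y$, the restriction of $v_{1,x}-v_{1,y}$ to these lags has squared $\ell_2$ norm at least $2\Sigma$. Its entries are at most $2q(\min K)$ in absolute value. By Lemma 1,
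$$S_k\ge\min\big\{\sqrt{2k\Sigma},\ \Sigma/q(\min K)\big\}. \tag{14}$$

Make the following choices. The last two columns give orders of magnitude, which follow from (12).

| Dimension | $t_0$ | $K$ | $\Sigma$ and $\sum_{t\ge t_0}q(2t)$ | $\Sigma/q(\min K)$ |
|---|---|---|---|---|
| $d=1$ | $0$ | $[m^2/2,m^2)$ | $m$ | $m^2$ |
| $d=2$ | $0$ | $[m,m^2)$ | $\log m$ | $m\log m$ |
| $d\ge3$ | $\lceil k^{2/(d+2)}\rceil$ | $[\lfloor t_0/2\rfloor,t_0)$ | $t_0^{1-d/2}$ | $t_0$ |

In the last row, $t_0\le m^2$ because $k\le m^d$. For $2\le k\le n$, (13) and (14) give the stated order in each case.

**The case $k=\infty$.** By Cauchy–Schwarz,
$$\|(\mathbf 1_x-\mathbf 1_y)P^t\|_1\le2\min\big\{1,\sqrt{nq(2t)}\big\}.$$
By (12), these terms sum to $O(m^2)$.

For the lower bound, the function $\psi(z)=\cos(2\pi z_1/m)$ is an eigenfunction with eigenvalue $\lambda_*=1-\frac1d\sin^2(\pi/m)$. Choose $x,y$ with $\psi(x)=1$ and $\psi(y)\le0$. Then
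$$\|(\mathbf 1_x-\mathbf 1_y)P^t\|_1\ge\lambda_*^t\ge c\qquad(0\le t<m^2).$$
Hence $S_\infty=\Omega(m^2)$. ∎
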